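# Linear Pareto Set Identification and Its Characteristic Time: Two Objectives Cost Logarithms, Three Cost the Rank of the Pareto Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Pareto set identification (PSI) when the $d$-dimensional means of $K$ arms are linear in known $h$-dimensional features. The finite-sample guarantees available for this model depend on the $h$ smallest sub-optimality gaps. They can exceed the instance-wise lower bound, given by the characteristic time $T^\star$, by an arbitrary factor. We determine, up to logarithmic factors, how close to $T^\star$ one can get at a fixed budget, or with high probability at fixed confidence. With two objectives, a polynomial-time algorithm attains $T^\star$ on every instance. With any fixed number of objectives, the complexity $rT^\star$ is attainable, where $r$ is the affine rank of the Pareto-optimal features. From three objectives on, the factor $r$ is necessary in the worst case, at every confidence level. The logarithmic factors involve the separation of the features. Apart from an additive rounding term, $h$ enters only through logarithms.

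## 1 INTRODUCTION

In Pareto set identification, a learner samples arms with vector-valued responses and must report the arms whose means are not dominated. Kone et al. (2025a) studied this task when the means are linear in $h$-dimensional features. Their algorithm, GEGE, has a complexity governed by the $h$ smallest gaps, in both the fixed-budget and the fixed-confidence settings. This is nearly optimal in a minimax sense.

On a given instance, however, gaps can be a poor measure of difficulty. Two arms with close features have close means, and yet may be easy to compare by pulling other arms. The quantity that accounts for this geometry is the characteristic time $T^\star$. Kone et al. (2025a) name the extension of such complexity measures to linear PSI as a challenge, because the set of models with a different Pareto set has an intricate shape.

We ask whether the gap-based complexity in their two main theorems can be replaced by $T^\star$, and if not, what the unavoidable loss is. The answer changes between two and three objectives, and the loss is not governed by $h$.

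**Related work** For $d=1$, Soare et al. (2014) connected linear best arm identification to experimental design. Fiez et al. (2019) attained $T^\star$ up to logarithms with high probability. Katz-Samuels et al. (2020) sharpened the union bounds and treated the fixed budget. These algorithms rely on all surviving arms being close to one arm, the best one. That property fails for PSI.

For $d>1$, the unstructured analyses of Auer et al. (2016) and Kone et al. (2024) are based on gaps. So are GEGE and its generalization by Li et al. (2026). The characteristic time was reached by Crepon et al. (2024) in the unstructured model and by Kone et al. (2025b) in the linear model. Both results concern the expected stopping time as $\delta\to0$.

For general identification tasks, $T^\star$ can be unattainable outside this regime (Chen et al., 2017). In the positivity task of Kaufmann et al. (2018), a fixed budget costs a factor equal to the number of arms (Degenne, 2023). Our lower bound embeds that task in PSI. A logarithmic loss is unavoidable at fixed budget even for $d=1$ (Carpentier and Locatelli, 2016).

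**Contributions** Omitting logarithmic factors and a rounding term, we prove the following.

- For $d=2$, the complexity $T^\star$ is attained in polynomial time, in both settings (Theorem 1).
- For every $d$, the complexity $drT^\star$ is attained in both settings, without knowing the rank $r$ (Theorem 2). This rank is at most the number of Pareto-optimal arms.
- For every $d$, a polynomial-time variant of GEGE pays $dT^\star$ plus the $r$ smallest gaps, instead of $h$ gaps (Theorem 3).
- For $d\ge3$, the factor $r$ cannot be removed (Theorem 4).

The upper bounds are the main contribution. They use two new design criteria.

## 2 SETTING

There are $K\ge2$ arms with distinct features $x_1,\dots,x_K$ that span $\mathbb R^h$. An unknown matrix $\Theta\in\mathbb R^{h\times d}$, with columns $\theta_1,\dots,\theta_d$, defines the means $\mu_i=\Theta^\top x_i$. Pulling arm $i$ returns $\mu_i$ plus noise. The noise vectors are i.i.d. and centered, and their coordinates are $\sigma$-subgaussian for a known $\sigma$.

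Arm $j$ *dominates* arm $i$ if $\mu_j\ge\mu_i$ and $\mu_j\ne\mu_i$. The Pareto set $S^\star=S^\star(\Theta)$ consists of the undominated arms, which we call optimal. Every other arm is dominated by an optimal arm.

A fixed-budget algorithm outputs a set after at most $T$ pulls. A fixed-confidence algorithm chooses its stopping time $\tau$. It is *$\delta$-correct* if, for every $\Theta$, it stops with a wrong set with probability at most $\delta$.

**Notation** Inequalities between vectors, strict or not, hold in every coordinate, and $\mathbf 1$ is the all-ones vector. A *design* is a probability vector $w$ on $[K]$, and $V_w=\sum_k w_kx_kx_k^\top$. When $V_w$ is invertible, we call $w$ nonsingular and set $\|y\|_w^2=y^\top V_w^{-1}y$. The columns of a matrix $\Lambda$ are written $\lambda_c$. The symbol $O(\cdot)$ hides universal constants only.

### 2.1 Complexity Measures

The characteristic time is defined by
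$$
\frac1{T^\star}=\max_w\ \inf_{\Lambda:\,S^\star(\Lambda)\ne S^\star}\ \frac1{2\sigma^2}\sum_{c=1}^d(\theta_c-\lambda_c)^\top V_w(\theta_c-\lambda_c).
\tag{1}
$$
All our complexity bounds assume $T^\star<\infty$.

Under $\mathcal N(0,\sigma^2I_d)$ noise, every $\delta$-correct algorithm satisfies $\mathbb E[\tau]\ge T^\star\log(1/(2.4\delta))$ (Garivier and Kaufmann, 2016; Kone et al., 2025b, Lemma 1). The same argument, applied to $\min(\tau,N)$, gives this lower bound for any $N$ such that the algorithm returns $S^\star$ within $N$ pulls with probability $1-\delta$.

The *rank of the Pareto set* is the largest number of affinely independent optimal features:
$$
r=1+\dim F,\qquad F=\operatorname{span}\{x_p-x_q:\ p,q\in S^\star\}.
$$
Thus $r\le\min(|S^\star|,h+1)$.

We write $\Delta_i$ for the gaps of Auer et al. (2016), as given in Eq. (1) of Kone et al. (2025a), and $\Delta_{(1)}\le\Delta_{(2)}\le\dots$ for their sorted values. We only need the formula for a sub-optimal arm, $\Delta_i=\max_j\min_c[\mu_j(c)-\mu_i(c)]$.

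Our logarithmic factors depend on how well the features are separated. Let
$$
\|y\|_X=\min\Big\{\|\alpha\|_1:\ y=\sum_k\alpha_kx_k\Big\}
$$
be the norm of Elfving (1952). Let $s$ be the smallest $\|\cdot\|_X$-distance from a feature $x_i$ to a nonempty set $\operatorname{conv}\{x_j:j\in J\}$ that does not contain it. For our two-objective algorithm we restrict $J$ to singletons, so that $s=\min_{i\ne j}\|x_i-x_j\|_X$. In both cases $0<s\le2$. Put
$$
L=\big\lceil\log_2(\sqrt{8h}/s)\big\rceil,\qquad \varepsilon_\ell=2^{-\ell}\sqrt{8h},\qquad\text{so that }\varepsilon_L\le s .
$$
The number $L$ does not depend on $\Theta$, and any positive lower bound may be used in place of $s$.

For the canonical basis, $s=2$. For features in $\{0,1\}^h$, pairing with the vector $2x_i-\mathbf 1$ gives $s\ge1/h$. In both cases $L=O(\log 2h)$. For unit vectors at mutual Euclidean distance at least $\kappa$, pairing with $x_i$ gives $s\ge\kappa^2/2$.

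### 2.2 Least Squares Estimation and Designs

Every nonsingular design satisfies
$$
\|y\|_X\le\|y\|_w .
\tag{2}
$$
To see this, take $\alpha_k=w_kx_k^\top V_w^{-1}y$ and apply the Cauchy–Schwarz inequality.

We use two published results.

- *Kiefer and Wolfowitz (1960).* A finite set of vectors spanning a space of dimension $k$ carries a design, called G-optimal, with $x^\top V_w^{-1}x\le k$ for each of its members. The inverse is taken on that space.
- *Allen-Zhu et al. (2021, Section 2, with accuracy $1/6$).* Given a design $w$ and an integer $n\ge180h$, one can compute in polynomial time $n$ pulls whose information matrix is at least $\frac n2V_w$.

For nonsingular $w$, the routine $\mathrm{Estimate}(w,n)$ makes these pulls and returns the least squares estimate $\widehat\Theta$ computed from them alone. Conditionally on the past, for all $y$ and $c$,
$$
(\hat\theta_c-\theta_c)^\top y\ \text{ is subgaussian with variance proxy }\ 2\sigma^2\|y\|_w^2/n .
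\tag{3}
$$

## 3 DESIGN-BASED ALGORITHMS AND THEIR GUARANTEES

### 3.1 One scheme for both settings

Our basic object is an *attempt*. It takes a batch size $n\ge180h$ and a confidence width $b>0$. It makes at most $R$ calls to $\mathrm{Estimate}(\cdot,n)$, and then returns a set or abstains. We run attempts $k=1,2,\dots$ on fresh samples and output the first set returned. Let $\Gamma=2dK^2(L+1)$.

- **Fixed budget.** Use $n_k=\lfloor T/(2k^2R)\rfloor$ and $b_k^2=\sigma^22^{-k}$. As soon as $n_k<180h$, output an arbitrary set. At most $\sum_kT/(2k^2)\le T$ samples are used.
- **Fixed confidence.** Use $n_k=180h\,2^k$ and $b_k^2=4\sigma^2\log(2k^2\Gamma/\delta)/n_k$.

The first schedule adapts the reduction of Balagopalan et al. (2026), and the second is the usual doubling trick. We abbreviate
$$
\iota=\log\frac{KdL\log_2(2+T^\star)}{\delta}.
$$

### 3.2 Two objectives

Write $a_{ij}=\mu_j-\mu_i$. To classify arm $i$, we must decide whether some $a_{ij}$ lies in the positive quadrant. It can be far too costly to refine every comparison near the boundary of this quadrant. The boundary has two sides, and the optimal design may resolve only one of them.

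We therefore run several *searches* for each arm. Each search moves the corner of the quadrant along one axis, so that at fine scales it ignores the other side. The right corner is unknown. Our design criterion only asks that the searches of each arm make enough progress in total.

The precision of a design on the pair $(i,j)$ is
$$
\pi_{ij}(w)=\min\{\psi^\top V_w\psi:\ \psi^\top(x_j-x_i)=1\}.
$$
It is concave in $w$, and equals $\|x_j-x_i\|_w^{-2}$ when $w$ is nonsingular. Within an attempt, we pool the rounds $u$ played so far:
$$
\Pi_{ij}=\sum_u\pi_{ij}(w_u),\qquad 
\hat a_{ij}=\frac1{\Pi_{ij}}\sum_u\pi_{ij}(w_u)\,\widehat\Theta_u^\top(x_j-x_i).
$$
Let $\eta_\ell=b\varepsilon_\ell$. The $2L+3$ candidate corners are
$$
Z=\{0\}\cup\{8\eta_ke_c:\ 0\le k\le L,\ c\in\{1,2\}\},
$$
where $e_1,e_2$ is the canonical basis of $\mathbb R^2$.

---

**Algorithm 1: attempt for $d=2$**

**Initialize:** For each arm $i$ and corner $\zeta\in Z$, open a search $(i,\zeta)$ with its own level $\ell=0$ and its own list $J=[K]\setminus\{i\}$. Labelling an arm closes all its searches.

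**Repeat** $R=4(2L+3)(L+1)$ times:

1. Find a nonsingular design $w$ with $\Phi(w)\ge\max\Phi-\frac12$, where
$$
\Phi(w)=\min_{i\text{ unlabelled}}\ \sum_{\text{open searches }(i,\zeta)}\min\Big\{1,\ \varepsilon_\ell^2\min_{j\in J}\pi_{ij}(w)\Big\}.
$$
2. Call $\mathrm{Estimate}(w,n)$ and update all $\Pi_{ij}$ and $\hat a_{ij}$.
3. For each open search $(i,\zeta)$ such that $\Pi_{ij}\ge\varepsilon_\ell^{-2}$ for all $j\in J$:
   - If $\hat a_{ij}>\eta_\ell\mathbf 1$ for some $j\in J$, label $i$ sub-optimal.
   - Otherwise, set $J\leftarrow\{j\in J:\hat a_{ij}\ge\zeta-3\eta_\ell\mathbf 1\}$ and then $\ell\leftarrow\ell+1$. If $\zeta=0$ and $J=\emptyset$, label $i$ optimal. If $J=\emptyset$ or $\ell>L$, close the search.
4. If every arm is labelled, **return** the arms labelled optimal.

**Abstain.**

---

The function $\Phi$ is concave, with values in $[0,2L+3]$. Step 1 can be carried out by maximizing it to accuracy $1/4$ and mixing the result with the uniform design, with weight $1/(8L+12)$. The algorithm therefore runs in time polynomial in $K$, $L$ and $n$.

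**Theorem 1.** *Let $d=2$ and use Algorithm 1 as the attempt.*

*(a) Let $H=\max(2,\,3200\,T^\star)$ and $m=\lceil\log_2H\rceil$. For $T\ge360hm^2R$, the fixed-budget algorithm satisfies*
$$
\mathbb P(\widehat S\ne S^\star)\le m\Gamma\exp\Big(-\frac{T}{32\,m^2R\,H}\Big).
\tag{4}
$$

*(b) The fixed-confidence algorithm is $\delta$-correct. With probability at least $1-\delta$, it returns $S^\star$ after $O\big(L^2(T^\star\iota+h)\big)$ samples.*

Part (b) matches the lower bound of Section 2.1 on every instance, up to logarithms and the rounding term. This holds however large the Pareto set is.

**Remark 1.** Letting $\delta\to0$ in Theorem 3 of Kone et al. (2025a) shows that $T^\star=O(\sigma^2\sum_{k\le h}\Delta_{(k)}^{-2})$. The two sides can be far apart. Take $h=1$, $x_1=1$, $x_2=1-\kappa$ and $\Theta=(1,\dots,1)$, with $\kappa$ small. The gaps equal $\kappa$, whereas $T^\star\le2\sigma^2$ and $L=O(\log(1/\kappa))$. A dependence on $\kappa^{-2}$ is replaced by a polylogarithmic one.

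### 3.3 Any number of objectives

In higher dimension we use a different fact. An arm that is hard to discard lies close to the convex hull of the optimal features, in the geometry of the optimal design. The active arms thus concentrate near an affine space of dimension $r-1$.

Neither this space nor the geometry is known. We optimize over both, by choosing a matrix $Q\in\mathbb R^{h\times h}$ together with the design. For the active set $A_\ell$, define
$$
G_\ell(w,Q)=\max\Big\{\max_{k\in[K]}\|Qx_k\|_w^2,\ \ \varepsilon_\ell^{-2}\max_{i,j\in A_\ell}\|(I-Q)(x_i-x_j)\|_w^2\Big\}.
$$
This criterion is jointly convex in $(w,Q)$. The choice $Q=I$ gives the G-optimal design, and $Q=0$ gives the design on differences of Soare et al. (2014).

---

**Algorithm 2: attempt for any $d$**, with $R=L+1$

**Initialize:** $A_0=[K]$.

**For** $\ell=0,\dots,L$:

1. Find a nonsingular $w$ and a matrix $Q$ with $\gamma^2:=G_\ell(w,Q)\le2\inf G_\ell$.
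2. Let $\widehat\Theta=\mathrm{Estimate}(w,n)$. Let $\mathcal C_\ell$ be the set of $\Lambda$ such that, for all $c\in[d]$, $k\in[K]$ and $i,j\in A_\ell$,
$$
|(\lambda_c-\hat\theta_c)^\top Qx_k|\le b\gamma,\qquad|(\lambda_c-\hat\theta_c)^\top(I-Q)(x_i-x_j)|\le b\gamma\varepsilon_\ell .
$$
3. Let $A_{\ell+1}$ be the set of $i\in A_\ell$ for which there is a $\Lambda\in\mathcal C_\ell$ under which no arm of $A_\ell$ dominates $i$.

**Return** $A_{L+1}$ if, for all distinct $p,q\in A_{L+1}$, there is a $c$ such that $\lambda_c^\top(x_p-x_q)>0$ for all $\Lambda\in\mathcal C_L$. Otherwise **abstain**.

---

**Theorem 2.** *Let $d\ge1$ and use Algorithm 2 as the attempt.*

*(a) Let $H=\max(2,\,400\,drT^\star)$, $m=\lceil\log_2H\rceil$ and $R=L+1$. For $T\ge360hm^2R$, the fixed-budget algorithm satisfies (4).*

*(b) The fixed-confidence algorithm is $\delta$-correct. With probability at least $1-\delta$, it returns $S^\star$ after $O\big(L(drT^\star\iota+h)\big)$ samples.*

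Step 3 reduces to finitely many linear programs, but we do not claim that it can be done in polynomial time.

The same geometric fact also improves GEGE, which is efficient. Let GEGE$^+$ be its fixed-confidence version, modified so that the design used to estimate the active arms may be supported on all $K$ arms. The batch sizes are given in Appendix D.

**Theorem 3.** *Assume that the gaps lie in $(0,1]$, and let $\bar\ell=\log_2(2/\Delta_{(1)})$. With probability at least $1-\delta$, GEGE$^+$ returns $S^\star$ after*
$$
O\Big(\Big[\sum_{k=1}^{r}\frac{\sigma^2}{\Delta_{(k)}^2}+dT^\star\bar\ell\Big]\log\frac{Kd\bar\ell}{\delta}+h\bar\ell\Big)
$$
*samples.*

### 3.4 Lower bound from three objectives on

**Theorem 4.** *Let $d\ge3$, $1\le r<h=K$ and $\bar T>0$. Take the canonical basis as features, with $\mathcal N(0,\sigma^2I_d)$ noise. There are instances $\Theta^0,\dots,\Theta^r$ with finite characteristic times, such that $\Theta^1,\dots,\Theta^r$ have Pareto sets of rank $r$ and satisfy $T^\star\le\bar T$, and the following holds.*

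*(a) If an algorithm with budget $T$ errs with probability at most $1/2$ on $\Theta^0$, then on some $\Theta^k$ with $k\ge1$ it errs with probability at least*
$$
\frac14\exp\Big(-\frac{96\,T}{r\bar T}\Big).
$$

*(b) Let $\delta<1/2$. If a $\delta$-correct algorithm returns the Pareto set within $N$ samples with probability at least $1-\delta$ on each of $\Theta^1,\dots,\Theta^r$, then*
$$
N\ge\frac{r\bar T}{48}\log\frac1{2.4\delta}.
$$

*(c) For $\delta\le1/4$, every $\delta$-correct algorithm satisfies $\max_{k\ge1}\mathbb E_{\Theta^k}[\tau]\ge r\bar T/1536$.*

On these instances $L=O(\log h)$. For each fixed $d\ge3$, Theorem 2 is therefore tight up to logarithmic factors in the worst case over instances of rank $r$.

In part (b), the factor $r$ multiplies $\log(1/\delta)$. So the high-probability complexity does not approach the expected one as $\delta\to0$.

**Table 1:** Complexity of linear PSI, up to logarithms and rounding terms. HP stands for a high-probability bound at fixed confidence, and FB for fixed budget.

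| Result | Objectives | Criterion | Complexity |
|---|---|---|---|
| Fiez et al. (2019) | $d=1$ | HP | $T^\star$ |
| Kone et al. (2025a) | any | HP, FB | $\sigma^2\sum_{k\le h}\Delta_{(k)}^{-2}$ |
| Kone et al. (2025b) | any | $\mathbb E[\tau]$ as $\delta\to0$ | $T^\star$ |
| Theorem 1 | $d=2$ | HP, FB | $T^\star$ |
| Theorem 2 | any | HP, FB | $drT^\star$ |
| Theorem 3 | any | HP | $dT^\star+\sigma^2\sum_{k\le r}\Delta_{(k)}^{-2}$ |
| Theorem 4 (lower bound) | $d\ge3$ | HP, FB | $rT^\star$ |

## 4 UNIFIED ANALYSIS

We compare all our designs with one reference design, which the algorithms never compute. Assume $T^\star<\infty$. Let $w^\circ$ be the average of a maximizer in (1) and a G-optimal design on all arms. Put
$$
\rho(y)=\|y\|_{w^\circ},\qquad\beta=\frac{\sigma}{\sqrt{dT^\star}} .
$$
Then $\rho(x_k)\le\sqrt{2h}$ for all $k$. Together with (2), this gives
$$
s\le\rho(x_i-x_j)\le\varepsilon_0\qquad(i\ne j).
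\tag{5}
$$

The next lemma is all that we use about the set of alternatives in (1).

**Lemma 1.**

*(a) For distinct $p,q\in S^\star$, there is a $c$ with $\theta_c^\top(x_p-x_q)\ge\beta\rho(x_p-x_q)$.*

*(b) Let $i\notin S^\star$ and $S^\star=J_1\cup\dots\cup J_d$. There are $c$ and $z\in\operatorname{conv}\{x_p:p\in J_c\}$ with $\theta_c^\top(z-x_i)\ge\beta\rho(z-x_i)$.*

*(c) Let $d=2$. For all $p,q\in S^\star$ and both $c$,*
$$
|\theta_c^\top(x_p-x_q)|\ge\beta\rho(x_p-x_q).
$$
*Moreover, every arm $i$ has an arm $i^\star\in S^\star$ with $\mu_{i^\star}-\mu_i\ge\beta\rho(x_{i^\star}-x_i)\mathbf 1$. For $i\in S^\star$ we take $i^\star=i$.*

*Proof.* Let $B_c=\{\lambda:(\lambda-\theta_c)^\top V_{w^\circ}(\lambda-\theta_c)<\beta^2\}$, so that
$$
\inf_{\lambda\in B_c}\lambda^\top y=\theta_c^\top y-\beta\rho(y).
$$
By (1), every $\Lambda$ with $S^\star(\Lambda)\ne S^\star$ satisfies
$$
\sum_c(\lambda_c-\theta_c)^\top V_{w^\circ}(\lambda_c-\theta_c)\ge\sigma^2/T^\star=d\beta^2 .
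$$
Hence
$$
\lambda_c\in B_c\ \text{ for all }c\quad\Longrightarrow\quad S^\star(\Lambda)=S^\star .
\tag{6}
$$

(a) If the claim fails, each $B_c$ contains a $\lambda_c$ with $\lambda_c^\top(x_p-x_q)<0$. Then $q$ dominates $p$ under $\Lambda$, contradicting (6).

(b) Suppose that the claim fails. For each nonempty $J_c$, compactness gives
$$
\max_{z\in\operatorname{conv}\{x_p:\,p\in J_c\}}\ \min_{\lambda\in\overline{B_c}}\ \lambda^\top(z-x_i)<0 .
$$
The minimax theorem yields $\lambda_c\in\overline{B_c}$ with $\lambda_c^\top(x_p-x_i)<0$ for all $p\in J_c$. These inequalities are strict, so we may take $\lambda_c\in B_c$. For empty $J_c$, take $\lambda_c=\theta_c$.

Under $\Lambda$, no arm of $S^\star$ dominates $i$. This is impossible, since $S^\star(\Lambda)=S^\star$ by (6) and $i\notin S^\star$.

(c) For $p\ne q$, apply (a) to $(p,q)$ and to $(q,p)$. The two coordinates obtained must differ, which proves the first claim.

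For $i\notin S^\star$, let $J_c=\{p\in S^\star:\theta_c^\top(x_p-x_i)<\beta\rho(x_p-x_i)\}$. If no suitable $i^\star$ exists, then $S^\star=J_1\cup J_2$. For each nonempty $J_c$, let $q$ maximize $\theta_c^\top x_q$ over $J_c$. Choose $\lambda_c\in B_c$ with $\lambda_c^\top(x_q-x_i)<0$.

By the first claim, $\lambda_c^\top(x_q-x_p)\ge0$ for all $p\in J_c$. So $\lambda_c^\top(x_p-x_i)<0$ for all $p\in J_c$, and we reach the same contradiction as in (b). ∎

From this lemma we derive a common guarantee for the two attempts.

**Proposition 1.** *Let $H_0=3200\,T^\star$ for Algorithm 1 and $H_0=400\,drT^\star$ for Algorithm 2. For every $\Theta$, $n\ge180h$ and $b>0$, there is an event of probability at least $1-\Gamma\exp(-nb^2/(4\sigma^2))$ on which:*

*(i) the attempt does not return a wrong set;*

*(ii) if $b^2\le\sigma^2/H_0$, the attempt returns $S^\star$.*

*Proof of Theorems 1 and 2.* (a) The condition on $T$ gives $n_m\ge180h$ and $n_m\ge T/(4m^2R)$. We also have
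$$
\sigma^2/(2H)\le b_m^2\le\sigma^2/H\le\sigma^2/H_0 .
$$
So the output is correct unless one of the first $m$ attempts misses its good event. Since $n_kb_k^2$ is nonincreasing in $k$, this has probability at most $m\Gamma\exp(-n_mb_m^2/(4\sigma^2))$. This gives (4).

(b) Attempt $k$ misses its good event with probability at most $\delta/(2k^2)$, and these probabilities sum to less than $\delta$. On the good events, no wrong set is returned. The run also ends no later than the first $k$ such that $n_k\ge4H_0\log(2k^2\Gamma/\delta)$, having used at most $2Rn_k$ samples.

If $k=1$, then $n_k=360h$. Otherwise,
$$
2^k\le n_k=2n_{k-1}<8H_0\log(2k^2\Gamma/\delta).
$$
This forces $k=O(\log(2+H_0)+\log(\Gamma/\delta))$. Since $r\le K$, it follows that $\log(2k^2\Gamma/\delta)=O(\iota)$. The total is $O(R(H_0\iota+h))$. ∎

## 5 CONCLUSION AND FINAL REMARKS

Up to logarithmic factors and rounding, the loss relative to the characteristic time in linear PSI is $1$ for two objectives. For any fixed larger number of objectives, it is the rank of the Pareto set in the worst case. This holds both at fixed budget and for high-probability bounds at fixed confidence.

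Several questions remain open.

- For $d\ge3$, a particular instance may be easier than $rT^\star$. Theorem 4 is not a pointwise lower bound.
- We have not optimized the logarithmic factors, and $L$ can be large when the features are nearly degenerate.
- Our upper bounds allow arbitrary dependence between the coordinates of the noise, but the benchmark (1) is the isotropic one. We do not address the characteristic time of a general covariance matrix.

## A OUTLINE

Appendices B and C prove Proposition 1 for Algorithms 1 and 2, respectively. Appendix D proves Theorem 3, and Appendix E proves Theorem 4.

## B PROOF OF PROPOSITION 1 FOR TWO OBJECTIVES

### B.1 The good event

Let $\mathcal E$ be the event that, after every round, for all $i\ne j$ and $0\le\ell\le L$,
$$
\Pi_{ij}\ge\varepsilon_\ell^{-2}\quad\Longrightarrow\quad\|\hat a_{ij}-a_{ij}\|_\infty\le\eta_\ell .
$$

Fix $i,j,c,\ell$, and put $v=2\sigma^2/n$ and $M=\Pi_{ij}(\hat a_{ij}(c)-a_{ij}(c))$. By (3), the increment of $M$ in round $u$ is conditionally subgaussian with proxy $v\pi_{ij}(w_u)$. Therefore
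$$
\exp\Big(\frac{\eta_\ell}{v}M-\frac{\eta_\ell^2}{2v}\Pi_{ij}\Big)
$$
is a nonnegative supermartingale started at $1$.

If $M>\eta_\ell\Pi_{ij}$ and $\Pi_{ij}\ge\varepsilon_\ell^{-2}$, this supermartingale exceeds $\exp(b^2/(2v))$. By Ville's inequality, the probability that this ever happens is at most $\exp(-nb^2/(4\sigma^2))$. A union bound over unordered pairs, coordinates, signs and levels has at most $2K^2(L+1)\le\Gamma$ terms.

In the rest of this appendix we work on $\mathcal E$.

### B.2 Correctness of the labels

Fix a search $(i,\zeta)$, and let $J_\ell$ be its list at level $\ell$. For $j\ne i$, whenever the lists involved are defined,
$$
a_{ij}\ge\zeta-4\eta_\ell\mathbf 1\quad\Longrightarrow\quad j\in J_\ell ,
\tag{7}
$$
$$
j\in J_{\ell+1}\quad\Longrightarrow\quad a_{ij}\ge\zeta-4\eta_\ell\mathbf 1 .
\tag{8}
$$
Implication (8) follows from the update rule and $\mathcal E$.

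Implication (7) is trivial for $\ell=0$. Assume it holds at level $\ell$, and let $a_{ij}\ge\zeta-4\eta_{\ell+1}\mathbf 1=\zeta-2\eta_\ell\mathbf 1$. Then $j\in J_\ell$. At the time of the update, $\hat a_{ij}\ge\zeta-3\eta_\ell\mathbf 1$. Hence $j\in J_{\ell+1}$.

If $i$ is labelled sub-optimal, then $a_{ij}>0$ for some $j$, so $i$ is dominated. If $i$ is labelled optimal, then (7) with $\zeta=0$ shows that no $j\ne i$ has $a_{ij}\ge0$. Thus all labels are correct, which proves (i).

### B.3 Every arm has an affordable search

Assume now that $b^2\le\sigma^2/(3200\,T^\star)$. Since $d=2$, this means $b\le\beta/40$.

**Lemma 2.** *Every arm $i$ has a search $(i,\zeta)$ that stays open until $i$ is labelled, and that satisfies $\rho(x_j-x_i)\le\varepsilon_\ell$ for all $j\in J_\ell$ at each of its levels $\ell$.*

*Proof.* At level $0$ the inequality follows from (5). Let $D(i,j)=\beta\rho(x_j-x_i)$. Since $20\eta_\ell\le\beta\varepsilon_{\ell+1}$, the inequality at the other levels follows from
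$$
D(i,j)\le20\eta_\ell\qquad\text{for all }j\in J_{\ell+1}.
\tag{9}
$$

Apply the triangle inequality along $i,i^\star,j^\star,j$, and use Lemma 1(c). For both coordinates $c$,
$$
\begin{aligned}
D(i,j)&\le a_{ii^\star}(c)+|a_{ii^\star}(c)-a_{ij^\star}(c)|+a_{ij^\star}(c)-a_{ij}(c)\\
&=2\max\{a_{ii^\star}(c),\,a_{ij^\star}(c)\}-a_{ij}(c).
\end{aligned}
\tag{10}
$$
Let $g=\max_ca_{ii^\star}(c)$. Since $i^\star$ is optimal, some $c$ satisfies $a_{ij^\star}(c)\le a_{ii^\star}(c)$. Use this coordinate in (10), together with (8) and $\zeta\ge0$. For every search of $i$, we get
$$
D(i,j)\le2g+4\eta_\ell\qquad\text{for all }j\in J_{\ell+1}.
\tag{11}
$$
Note also that $40\eta_L\le\beta s\le D(i,j)$ for all $j\ne i$, by (5).

*Case $i\in S^\star$.* Take $\zeta=0$. Here $g=0$, so (11) gives (9). For $\ell=L$, it also shows that $J_{L+1}$ is empty. Hence this search cannot close without $i$ being labelled.

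*Case $i\notin S^\star$.* By Lemma 1(c), $a_{ii^\star}\ge40\eta_L\mathbf 1$. By symmetry, assume $g=a_{ii^\star}(2)$. Let $k\in\{0,\dots,L\}$ be the smallest index with $8\eta_k\le g$, and take $\zeta=8\eta_ke_2$.

We have $a_{ii^\star}\ge\zeta$, so by (7) the list always contains $i^\star$. If the search performs its test at level $L$, then $\hat a_{ii^\star}\ge39\eta_L\mathbf 1$ and $i$ is labelled. Hence this search cannot close without $i$ being labelled.

Suppose that the search moves from level $\ell$ to $\ell+1$, and let $j\in J_{\ell+1}$.

- If $\ell<k$, then $g<8\eta_{k-1}\le8\eta_\ell$, and (11) gives (9).

- If $\ell\ge k$, let $p\in\{i^\star,j^\star\}$. Then $p\ne i$, because $p$ is optimal. Also $a_{ip}\ge\zeta-4\eta_\ell\mathbf 1$; for $p=j^\star$ this follows from (8) and $a_{ij^\star}\ge a_{ij}$. By (7), $p\in J_\ell$. At the time of the test,
$$
\hat a_{ip}(2)\ge8\eta_k-5\eta_\ell>\eta_\ell .
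$$
The test did not label $i$, so $\hat a_{ip}(1)\le\eta_\ell$, and hence $a_{ip}(1)\le2\eta_\ell$. By (8), $a_{ij}(1)\ge-4\eta_\ell$. Now (10) with $c=1$ gives $D(i,j)\le8\eta_\ell$.

This proves (9) in all cases. ∎

### B.4 Number of rounds

The search given by Lemma 2 contributes $1$ to the sum of arm $i$ in $\Phi(w^\circ)$. Hence $\max\Phi\ge1$ in every round. Under the design actually played, the contributions of the searches of each unlabelled arm therefore add up to at least $1/2$.

Consider the rounds that one search spends at one level $\ell$. As soon as its contributions over these rounds reach $1$, we have $\Pi_{ij}\ge\varepsilon_\ell^{-2}$ for all $j\in J_\ell$, and the search leaves the level. A single contribution is at most $1$. So the total contribution at one level is less than $2$.

An arm has $2L+3$ searches, each with at most $L+1$ levels. If the arm is unlabelled at the start of round $t$, it follows that
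$$
t/2<2(2L+3)(L+1),
$$
that is, $t<R$. All arms are therefore labelled within $R$ rounds. The labels are correct by Section B.2, which proves (ii). ∎

## C PROOF OF PROPOSITION 1 FOR ANY NUMBER OF OBJECTIVES

### C.1 A design for a subspace

The following lemma is a variant of the equivalence theorem for $D_s$-optimal designs (Kiefer, 1961).

**Lemma 3.** *There is a design $w$ with $V_w\succeq\frac12V_{w^\circ}$ such that the $\|\cdot\|_w$-orthogonal projection $P$ onto $F$ satisfies $\|Px_k\|_w^2\le2\dim F$ for all $k\in[K]$.*

*Proof.* If $F=\{0\}$, take $w=w^\circ$. Otherwise, let the columns of $U$ form a basis of $F$. For a design $u$, put $w=(u+w^\circ)/2$ and $W=U^\top V_w^{-1}U$. Choose $u$ to minimize the smooth function $\log\det W$ over the simplex.

The projection is $P=UW^{-1}U^\top V_w^{-1}$. Therefore
$$
q_k:=\|Px_k\|_w^2=x_k^\top V_w^{-1}UW^{-1}U^\top V_w^{-1}x_k ,
\qquad\sum_kw_kq_k=\dim F .
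$$
The derivative of $\log\det W$ with respect to $u_k$ is $-q_k/2$. First-order optimality then gives, for every $k$,
$$
q_k\le\sum_ju_jq_j\le2\sum_jw_jq_j=2\dim F .\qquad∎
$$

### C.2 The good event and correctness

Let $\mathcal E$ be the event that $\Theta\in\mathcal C_\ell$ for all $\ell$. By (3) and the definition of $\gamma$, each constraint fails at $\Theta$ with conditional probability at most $2\exp(-nb^2/(4\sigma^2))$. There are at most $dK(K+1)/2$ distinct constraints per round. So $\mathcal E$ has the required probability, and we work on it from now on.

Taking $\Lambda=\Theta$ in Step 3 shows that $S^\star\subseteq A_\ell$ for all $\ell$. If the final test passes, no arm of $A_{L+1}$ dominates another under $\Theta$. Every sub-optimal arm is dominated by an arm of $S^\star$, so $A_{L+1}=S^\star$. This proves (i).

### C.3 The active arms approach a small subspace

Assume now that $b^2\le\sigma^2/(400\,drT^\star)$, that is, $b\le\beta/(20\sqrt r)$. We prove by induction on $\ell$ that
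$$
\min_{f\in F}\rho(x_i-x_j-f)\le\varepsilon_\ell\qquad\text{for all }i,j\in A_\ell .
\tag{12}
$$
For $\ell=0$, this follows from (5). Assume that (12) holds at level $\ell$.

*The value of the design problem.* Take $(w,P)$ from Lemma 3. For $i,j\in A_\ell$,
$$
\|(I-P)(x_i-x_j)\|_w=\min_{f\in F}\|x_i-x_j-f\|_w\le\sqrt2\,\varepsilon_\ell .
$$
Thus $G_\ell(w,P)\le\max\{2(r-1),2\}\le2r$. The pair chosen by the algorithm therefore has $\gamma\le2\sqrt r$, and $2b\gamma\le\beta/5$.

*The width of the confidence set.* Let $\Lambda\in\mathcal C_\ell$, and let $y$ be a convex combination of differences $x_j-x_i$ with $i,j\in A_\ell$. Write $y=\sum_k\alpha_kx_k$ with $\|\alpha\|_1=\|y\|_X$. Then
$$
y=\sum_k\alpha_kQx_k+(I-Q)y .
$$
Both $\Lambda$ and $\Theta$ belong to $\mathcal C_\ell$. Using (2), we obtain for every $c$
$$
|(\lambda_c-\theta_c)^\top y|\le2b\gamma\big(\|y\|_X+\varepsilon_\ell\big)\le\frac\beta5\big(\rho(y)+\varepsilon_\ell\big).
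\tag{13}
$$

*The surviving arms.* Let $i\in A_{\ell+1}\setminus S^\star$, and let $\Lambda\in\mathcal C_\ell$ witness its survival. No $p\in S^\star$ dominates $i$ under $\Lambda$. So each $p\in S^\star$ falls in one of two cases.

- There is a $c$ with $\lambda_c^\top(x_p-x_i)<0$. We put $p$ in $J_c$ for one such $c$.
- We have $\Lambda^\top(x_p-x_i)=0$. We call $p$ *tied* and put it in $J_1$.

Lemma 1(b) gives a coordinate $c$ and a point $z\in\operatorname{conv}\{x_p:p\in J_c\}$. Let $y=z-x_i$. Since $\lambda_c^\top y\le0$, inequality (13) yields
$$
\beta\rho(y)\le\theta_c^\top y\le(\theta_c-\lambda_c)^\top y\le\frac\beta5\big(\rho(y)+\varepsilon_\ell\big).
$$
Rearranging,
$$
\rho(z-x_i)\le\varepsilon_\ell/4 .
\tag{14}
$$

Every arm of $A_{\ell+1}$ is therefore within $\rho$-distance $\varepsilon_\ell/4$ of the convex hull of the optimal features. Differences of points of this hull lie in $F$. This proves (12) at level $\ell+1$. In particular, (13) and (14) hold for all $\ell\le L$.

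### C.4 The last round

Let $p,q\in S^\star$ be distinct. Put $y=x_p-x_q$ and take $c$ from Lemma 1(a). We have $\varepsilon_L\le s\le\rho(y)$, so (13) gives
$$
\lambda_c^\top y\ge\tfrac35\beta\rho(y)>0\qquad\text{for all }\Lambda\in\mathcal C_L .
\tag{15}
$$

Suppose that some $i\notin S^\star$ belongs to $A_{L+1}$, and take $\Lambda$, $J_c$ and $z$ as in Section C.3. By (15), at most one optimal arm is tied.

If a convex combination of $\{x_p:p\in J_c\}$ were equal to $x_i$, applying $\lambda_c$ would show that it puts all its weight on tied arms. This would give $x_i=x_p$ for the single tied arm $p$, which is impossible because the features are distinct.

So $x_i\notin\operatorname{conv}\{x_p:p\in J_c\}$. By (2) and the definition of $s$,
$$
\rho(z-x_i)\ge s\ge\varepsilon_L ,
$$
which contradicts (14).

Hence $A_{L+1}=S^\star$, and the final test passes by (15). This proves (ii). ∎

## D PROOF OF THEOREM 3

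Round $\ell\ge1$ of fixed-confidence GEGE has an active set $A_\ell$ and an accuracy $\xi_\ell=2^{-\ell-1}$. We use the following result of Kone et al. (2025a, Proposition 1 and Appendices E.1–E.2), whose proof does not depend on how the estimates are obtained.

> Suppose that in each round $\ell$, all differences of active means are estimated with sup-norm error less than $\xi_\ell/2$. Then the output is $S^\star$, and no arm with $\Delta_i\ge2\xi_\ell$ is active after round $\ell$.

Let $v_\ell=\inf_w\max_{i\in A_\ell}\|x_i\|_w^2$, where $w$ ranges over the nonsingular designs on $[K]$. GEGE$^+$ finds a design whose value $v'_\ell$ is at most $2v_\ell$. It then calls $\mathrm{Estimate}$ with
$$
n=\max\Big\{180h,\ \Big\lceil100\,\sigma^2v'_\ell\,\xi_\ell^{-2}\log(4Kd\ell^2/\delta)\Big\rceil\Big\}.
$$
By (3) and a union bound, with probability at least $1-\delta$, every active mean is estimated within $\xi_\ell/5$ in every round. On this event the output is correct, there are at most $\bar\ell$ rounds, and $\Delta_i\le4\xi_\ell$ for all $i\in A_\ell$.

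It remains to bound $v_\ell$. Let $i\in A_\ell$ be sub-optimal. Assign each $p\in S^\star$ to a coordinate that minimizes $\mu_p(c)-\mu_i(c)$. This minimum is at most $\Delta_i$. Lemma 1(b) then gives a point $z$ in the convex hull of the optimal features with
$$
\beta\rho(z-x_i)\le\Delta_i\le4\xi_\ell .
$$
For optimal $i$, take $z=x_i$.

Let $w$ be the average of $w^\circ$ and a G-optimal design on $S^\star$. The optimal features span a space of dimension at most $r$. Hence, for all $i\in A_\ell$,
$$
\|x_i\|_w\le\|z\|_w+\|z-x_i\|_w\le\sqrt{2r}+4\sqrt2\,\xi_\ell/\beta .
$$
Averaging $w^\circ$ with the uniform design on $A_\ell$ also gives $v_\ell\le2|A_\ell|$. Combining the two bounds,
$$
\frac{\sigma^2v_\ell}{\xi_\ell^2}\le\frac{4\sigma^2\min(r,|A_\ell|)}{\xi_\ell^2}+64\,dT^\star .
$$

Finally, $\min(r,|A_\ell|)\le\#\{k\le r:\Delta_{(k)}\le4\xi_\ell\}$, and
$$
\sum_{\ell:\ 4\xi_\ell\ge\Delta_{(k)}}\xi_\ell^{-2}\le\frac{22}{\Delta_{(k)}^2}.
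$$
Summing the batch sizes over the rounds proves the theorem. ∎

## E LOWER BOUND

We prove Theorem 4. The first two objectives keep $r$ arms incomparable. The third objective then carries a positivity task on these arms.

**The instances.** Number the arms $0,\dots,K-1$. Let $\Delta^2=24\sigma^2/\bar T$ and $M=\sqrt K\,\Delta$. In $\Theta^0$, set
$$
\mu_0=0,\qquad
\mu_j=\big(jM,\ (r+1-j)M,\ -\Delta,\ M,\dots,M\big)\quad(1\le j\le r),\qquad
\mu_j=-M\mathbf 1\quad(j>r).
$$
The Pareto set is $\{0,\dots,r\}$. It is unchanged by small perturbations, so the characteristic time is finite.

For $1\le k\le r$, obtain $\Theta^k$ by changing $\mu_k(3)$ to $+\Delta$. Arm $k$ now dominates arm $0$. The Pareto set is $\{1,\dots,r\}$, which has rank $r$.

**Their characteristic times.** Perturb each entry of $\Theta^k$ by less than $M/2$, and the entries $\mu_0(3)$ and $\mu_k(3)$ by less than $\Delta/2$. Arms $1,\dots,r$ remain pairwise incomparable, and arm $k$ still dominates every arm outside this set. So the Pareto set does not change.

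Consider the design that puts mass $1/3$ on arm $0$, puts mass $1/3$ on arm $k$, and spreads the rest uniformly. By (1),
$$
\frac1{T^\star(\Theta^k)}\ge\frac1{2\sigma^2}\min\Big\{\frac{M^2}{12K},\frac{\Delta^2}{12}\Big\}=\frac1{\bar T}.
$$

**Change of measure.** Fix an algorithm and a number $N$, and write $\mathbb P_k$ for probabilities under $\Theta^k$. Let $E$ be the event that the algorithm outputs $\{1,\dots,r\}$ after at most $N$ samples.

Under $\Theta^0$, some arm $k\in\{1,\dots,r\}$ receives at most $N/r$ of the first $N$ pulls in expectation. The instances $\Theta^0$ and $\Theta^k$ differ only on that arm, where the Kullback–Leibler divergence is $2\Delta^2/\sigma^2=48/\bar T$.

Lemma 1 of Kaufmann et al. (2016) bounds the binary divergence between the probabilities of an event by the sum, over arms, of the expected number of pulls times the divergence of the arm. It gives
$$
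\mathrm{kl}\big(\mathbb P_0(E),\mathbb P_k(E)\big)\le\frac{48N}{r\bar T}.
\tag{16}
$$

(a) Take $N=T$. Then $\mathbb P_0(E^c)\ge1/2$, and $\mathbb P_k(E^c)$ is the probability of error on $\Theta^k$. Apply the inequality $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$ to $E^c$. With (16), this gives
$$
\log\frac1{\mathbb P_k(E^c)}\le\frac{96T}{r\bar T}+\log4 .
$$

(b) Here $\mathbb P_0(E)\le\delta$ and $\mathbb P_k(E)\ge1-\delta$. The left side of (16) is at least $\mathrm{kl}(\delta,1-\delta)\ge\log(1/(2.4\delta))$.

(c) Take $N=4\max_{k\ge1}\mathbb E_{\Theta^k}[\tau]$, which we may assume finite. Markov's inequality and $\delta$-correctness give $\mathbb P_k(E)\ge1/2$, while $\mathbb P_0(E)\le1/4$. Since $\mathrm{kl}(1/4,1/2)>1/8$, inequality (16) yields $N\ge r\bar T/384$. ∎
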